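# Convergence and cycling of Fisher scoring in spline quasi-Poisson models

Claude

*Autonomous unpublished manuscript*

**Abstract** Spline quasi-likelihood estimates for counts can be computed by Fisher scoring, started from the least-squares fit to $\log(1+y)$. We ask whether this iteration finds the estimate. We use the log link and the Poisson variance function, with linear covariates independent of the spline covariate. Suppose that the linear covariates are also mutually independent, and that each is normal, uniform, Poisson, binomial or at most three-valued. Under mild regularity conditions, the iteration then converges with probability tending to one. Three values cannot be replaced by four. We construct a correctly specified Poisson model with one four-valued covariate in which the estimate is consistent but, with probability tending to one, the exact iterates are attracted to a periodic orbit. The failure survives small perturbations of the model, and such a model exists for every constant step length in $(0,1]$. The same threshold holds in finite samples for ordinary Poisson regression on an intercept and one covariate.

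**Keywords** B-spline · Fisher scoring · Global convergence · Periodic orbit · Poisson regression · Quasi-likelihood model

## 1 Introduction

The theory of quasi-likelihood (Wedderburn 1974) describes the maximizer of a criterion. What a data analyst reports is the output of Fisher scoring (Nelder and Wedderburn 1972). For partially linear models, Lu (2017) studies the efficiency of the B-spline maximizer and computes it by scoring with full steps. For counts, the iteration starts from the least-squares regression of $\log(1+y)$, and a Levenberg–Marquardt correction is used if the information matrix becomes singular. This start is in general inconsistent, so local convergence theory does not apply to it. If the model is correct, the sample is large and the information matrix remains nonsingular, must the iteration reach the maximizer?

Earlier work on scoring concerns local behavior in large samples (Osborne 1992), failures with noncanonical links (Marschner 2011), and modifications that enforce ascent (Böhning and Lindsay 1988; Sun and Tran-Dinh 2019). For Poisson regression with the log link, failures have been traced to nonexistence of the estimate and to numerical difficulties (Haberman 1974; Santos Silva and Tenreyro 2011). Recent finite-sample theory for this model deals with the maximizer itself (Lerasle and Roche 2026). Newton's method can fail on convex functions constructed for the purpose (Jarre and Toint 2016; Bolte and Pauwels 2022), but a Poisson criterion is much more rigid than those functions.

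The usual counterexample is in fact unavailable. For a logistic model with only an intercept $a$ and half of the responses equal to one, scoring is the map $a\mapsto a-\sinh a$, which has a two-cycle and divergent orbits. The Poisson counterpart $a\mapsto a-1+\bar ye^{-a}$ converges from every start when $\bar y>0$, and no Poisson design has a two-cycle (Remark 1). We know of no earlier attracting cycle for this model. Nor do we know a global convergence theorem for full steps outside cases that reduce to one parameter.

We prove results in both directions, and they meet at a sharp threshold. Assume that the linear covariates are independent of each other and of the spline covariate, and that the regularity conditions of Sect. 3.1 hold.

First, the algorithm succeeds with probability tending to one if each covariate law satisfies a one-sided monotonicity condition. The condition holds for the normal, uniform, Poisson and binomial laws, and for every law on at most three points.

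Second, there is a four-point law for which the algorithm fails with probability tending to one. The responses are exactly Poisson and the maximizer is consistent. The normalized information matrix stays nonsingular, uniformly in the sample size and the iteration number.

Finally, consider ordinary Poisson regression on an intercept and one covariate, for data where the estimate exists. Scoring converges from every start if the covariate takes at most three values. With four values it can have an attracting cycle.

Section 2 describes the model, the algorithm and its large-sample limit. Section 3 states the results for splines, and Sect. 4 the finite-sample results. All proofs are in Sect. 5.

## 2 Spline quasi-likelihood estimation for counts

### 2.1 Models

We observe $n$ independent copies of $(y,\mathbf x,z)$, with $y\ge0$, $\mathbf x\in\mathbb R^d$, $z\in[0,1]$ and

$$E(y\mid\mathbf x,z)=\exp\{\mathbf x^{\mathsf T}\boldsymbol\beta_0+\psi_0(z)\}.\tag{1}$$

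The working variance is proportional to the mean. The constant of proportionality does not affect the iteration and is omitted.

Let $B_1,\dots,B_q$ be the B-splines of fixed order $l$ with $m$ interior knots, so that $q=m+l$ and $\sum_kB_k=1$. For $\boldsymbol\vartheta=(\boldsymbol\beta,\boldsymbol\gamma)$, put

$$s_{\boldsymbol\gamma}=\sum_k\gamma_kB_k,\qquad \eta_{\boldsymbol\vartheta}=\mathbf x^{\mathsf T}\boldsymbol\beta+s_{\boldsymbol\gamma}(z),\qquad \mu_{\boldsymbol\vartheta}=e^{\eta_{\boldsymbol\vartheta}}.$$

Write $\mathbb P_n$ for the sample average. The estimate $\hat{\boldsymbol\vartheta}$ maximizes the concave function $\mathbb P_n(y\eta_{\boldsymbol\vartheta}-\mu_{\boldsymbol\vartheta})$. Throughout, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the maximum norm or the operator norm it induces.

### 2.2 Computation of the estimates

Fix a step length $\alpha\in(0,1]$.

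*Step 1* Let $\boldsymbol\vartheta^{(0)}$ minimize $\mathbb P_n\{\log(1+y)-\eta_{\boldsymbol\vartheta}\}^2$.

*Step 2* Put $\boldsymbol\vartheta^{(k+1)}=T_n\boldsymbol\vartheta^{(k)}$, where $T_n\boldsymbol\vartheta=\boldsymbol\vartheta+\alpha\boldsymbol\Delta$ and $\boldsymbol\Delta$ solves

$$\mathbb P_n\big[\{y-\mu_{\boldsymbol\vartheta}(1+\eta_{\boldsymbol\Delta})\}\eta_{\mathbf e}\big]=0\quad\text{for all }\mathbf e\in\mathbb R^{d+q}.\tag{2}$$

The algorithm of Lu (2017, Sect. 2.2 and Remark 4) has $\alpha=1$ and stops when $|\boldsymbol\vartheta^{(k+1)}-\boldsymbol\vartheta^{(k)}|<10^{-6}$. Because the link is canonical, it is Newton's method.

We study the iteration in exact arithmetic. A cycle of period $P$ is called *attracting* if the derivative of the $P$th iterate at its points has spectral radius below one.

**Remark 1** With $\alpha=1$, no design of full rank has a two-cycle. Suppose that the linear predictor moves by $t$ and then by $-t$. Apply (2) at both points with test function $t$ and subtract. This gives $\mathbb P_n[\mu t\{1+t-e^t(1-t)\}]=0$. The expression in braces vanishes at zero and has derivative $1+te^t>0$. Hence $t=0$ at every observation.

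### 2.3 The limiting iteration

Let $\mathbf x$ be independent of $z$, and put $K(\boldsymbol\beta)=\log Ee^{\mathbf x^{\mathsf T}\boldsymbol\beta}$. For $\boldsymbol\tau=(\boldsymbol\beta,\psi)$ with $\psi$ continuous, define

$$\mu=e^{\mathbf x^{\mathsf T}\boldsymbol\beta+\psi(z)},\qquad S(z)=\frac{E(\mu\mid z)}{E(y\mid z)},\qquad \bar S=\frac{E\mu}{Ey}.$$

The population form of (2) asks for a pair $(\boldsymbol\delta,h)$ such that

$$f=y-\mu\{1+\mathbf x^{\mathsf T}\boldsymbol\delta+h(z)\}\quad\text{satisfies}\quad E(f\mid z)=0,\quad E(\mathbf xf)=0.\tag{3}$$

Solving the first equation for $h$ and substituting in the second gives

$$\boldsymbol\delta=-\bar S^{-1}\{\nabla^2K(\boldsymbol\beta)\}^{-1}\{\nabla K(\boldsymbol\beta)-\nabla K(\boldsymbol\beta_0)\},\qquad h=S^{-1}-1-\nabla K(\boldsymbol\beta)^{\mathsf T}\boldsymbol\delta.\tag{4}$$

We write $T\boldsymbol\tau=\boldsymbol\tau+\alpha(\boldsymbol\delta,h)$ and $\boldsymbol\tau_0=(\boldsymbol\beta_0,\psi_0)$. The population form of Step 1 is $\boldsymbol\tau_{\rm s}=(\boldsymbol\beta_{\rm s},\psi_{\rm s})$, where

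$$\boldsymbol\beta_{\rm s}=\operatorname{Var}(\mathbf x)^{-1}\operatorname{Cov}\{\mathbf x,\log(1+y)\},\qquad \psi_{\rm s}(z)=E\{\log(1+y)\mid z\}-E\mathbf x^{\mathsf T}\boldsymbol\beta_{\rm s}.\tag{5}$$

## 3 Asymptotic properties of the iterates

### 3.1 Assumptions

Let $x$ be a nondegenerate scalar variable with finite cumulant generating function $K$ and essential supremum $\bar x$. Consider the function

$$\beta\longmapsto\frac{K'(\beta)-K'(\beta_0)}{(\beta-\beta_0)\{\bar x-K'(\beta)\}},\qquad\beta>\beta_0,\tag{6}$$

where the factor in braces is dropped if $\bar x=\infty$. We call $x$ *one-sided at* $\beta_0$ if (6) is nondecreasing, either for $(x,\beta_0)$ or for $(-x,-\beta_0)$.

We use the following conditions.

- C1. The density of $z$ on $[0,1]$ is bounded away from zero and infinity. The interior knots are the $k/(m+1)$ sample quantiles of $z$. Their number satisfies $m_n^-\le m\le n^{1/2}$, where $m_n^-\to\infty$.
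- C2. The vector $\mathbf x$ is independent of $z$, has a nonsingular covariance matrix, and satisfies $Ee^{t|\mathbf x|}<\infty$ for all $t$.
- C3. Model (1) holds. The functions $\psi_0$ and $E\{\log(1+y)\mid z\}$ are continuous, and $E(y^6\mid z)$ is bounded.
- C4. The coordinates $x_j$ of $\mathbf x$ are independent, and $x_j$ is one-sided at $\beta_{0j}$.

All probability statements below hold simultaneously over the range of $m$ in C1.

**Remark 2** Condition C1 covers the range of knots that Lu (2017) searches by AIC. Under C2, condition C3 holds for Poisson responses satisfying (1) with continuous $\psi_0$. It does not require the working variance to be correct. By Lemma 1 below, the normal, uniform, Poisson and binomial laws are one-sided at every $\beta_0$, and so are all laws on two or three points. Both steps of the algorithm commute with invertible linear transformations of $\mathbf x$, so the normal coordinates may form a correlated multivariate normal block.

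### 3.2 Asymptotic results

**Theorem 1** (Convergence) *Suppose that C1–C4 hold and $\alpha=1$. There is an integer $k_0$, not depending on $n$, such that with probability tending to one $\hat{\boldsymbol\vartheta}$ exists and*

$$\|\boldsymbol\vartheta^{(k_0+k)}-\hat{\boldsymbol\vartheta}\|\le2^{-2^k}\quad\text{for all }k\ge0.$$

The stopping rule is therefore met within $O(\log\log n)$ iterations. The theorem covers the simulation design of Lu (2017), which has three normal covariates and one Bernoulli covariate. The next theorem shows that C4 cannot be dropped, even when $d=1$.

**Theorem 2** (Cycling) *Fix $\alpha\in(0,1]$ and assume C1. For every sufficiently large even integer $P$, there are a law $\pi$ on four points of $[-1,1]$, numbers $\beta^\circ,\psi^\circ$, and $\varepsilon>0$ with the following property.*

*Let $x\in[-1,1]$ be independent of $z$, with law within 1-Wasserstein distance $\varepsilon$ of $\pi$. Let $y$ be conditionally Poisson with mean (1), where $\psi_0$ is continuous and*

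$$|\beta_0-\beta^\circ|\le\varepsilon,\qquad\sup_z|\psi_0(z)-\psi^\circ|\le\varepsilon.$$

*Then $\hat{\boldsymbol\vartheta}$ exists with probability tending to one, $\hat\beta$ is consistent, and $s_{\hat{\boldsymbol\gamma}}$ is uniformly consistent. Nevertheless, with probability tending to one:*

1. *the iterates $\boldsymbol\vartheta^{(k)}$ converge to an attracting cycle of minimal period $P$;*
2. *$|\beta^{(k)}-\beta_0|\ge1$ and $\|\boldsymbol\vartheta^{(k+1)}-\boldsymbol\vartheta^{(k)}\|\ge\alpha/5$ for every $k\ge0$;*
3. *in the basis $x,q^{1/2}B_1,\dots,q^{1/2}B_q$, the information matrix per observation at $\boldsymbol\vartheta^{(k)}$ has eigenvalues in a compact subset of $(0,\infty)$ that does not depend on $n$ or $k$.*

**Remark 3** For $\alpha=1$, the stopping rule is never met and the information matrix is never singular. Stopping after any number of iterations, even a number chosen from the data, gives an inconsistent estimate of $\beta_0$. The models in Theorem 2 include nonlinear smooth functions $\psi_0$ and covariates with smooth densities. There is no conflict with the asymptotic theory in Lu (2017), which concerns the maximizer.

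**Remark 4** The four points form two close pairs. When the fitted counts at one pair are much too large, scoring lowers their logarithms by about $\alpha$ per step. As the descent ends, the fitted line pivots with increasing speed, because a close pair carries little information on the slope. The last step throws the other pair far too high, and the process repeats in mirror image.

**Remark 5** Theorem 2 is an existence result, and its models are extreme. Counts are rare, the probabilities under $\pi$ are very unequal, and the bounds in statement 3 are far apart. We make no claim about the frequency of cycling in practice or about floating-point implementations. The theorem does not apply to adaptive step lengths, such as those of Marschner (2011) or Sun and Tran-Dinh (2019). It shows that no constant step length in $(0,1]$ can replace them in all models.

## 4 Finite-sample results for log-linear regression

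Now let $\psi$ be a single intercept, so that the model is an ordinary log-linear regression. The data are fixed and no stochastic assumption is made.

**Theorem 3** (Three values and four values)

(a) *Suppose that the empirical law of $\mathbf x$ is a product of laws on two or three points, and that the estimate exists. Then scoring with $\alpha=1$ converges to it from every starting value.*

(b) *Fix $\alpha\in(0,1]$. For every sufficiently large even $P$, there is a data set of counts with one four-valued covariate for which the estimate exists and scoring has an attracting cycle of minimal period $P$.*

Part (a) covers every data set with one covariate taking two or three values, whatever their spacing and frequencies, provided the estimate exists. It also covers linear main effects in equally replicated factorial designs with two or three levels per factor. We do not know whether it extends to dependent three-valued covariates.

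## 5 Proofs of the results

### 5.1 Notations and technical lemmas

The letters $c$ and $C$ denote positive constants whose values can change. Define

$$\mathcal Af=\Big(\mathbb P_n\mathbf xf,\ \frac{\mathbb P_nB_1f}{\mathbb P_nB_1},\dots,\frac{\mathbb P_nB_qf}{\mathbb P_nB_q}\Big),\qquad U(\boldsymbol\vartheta)=\mathcal A(y-\mu_{\boldsymbol\vartheta}),\qquad H(\boldsymbol\vartheta)\mathbf e=\mathcal A(\mu_{\boldsymbol\vartheta}\eta_{\mathbf e}).$$

Equation (2) says that $\boldsymbol\Delta=H^{-1}U$. Since $DU=-H$, differentiation gives

$$DT_n(\boldsymbol\vartheta)\mathbf e=(1-\alpha)\mathbf e-\alpha H^{-1}\mathcal A(\mu_{\boldsymbol\vartheta}\eta_{\boldsymbol\Delta}\eta_{\mathbf e}).\tag{7}$$

Choose a point $t_k$ in the support of each $B_k$, and put $\iota(\boldsymbol\beta,\psi)=(\boldsymbol\beta,\psi(t_1),\dots,\psi(t_q))$. If $\psi$ is continuous, then $\sum_k\psi(t_k)B_k\to\psi$ uniformly as the mesh tends to zero.

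**Lemma 1** *Nondegenerate normal, uniform, Poisson and binomial laws, and all laws on two or three points, are one-sided at every $\beta_0$.*

**Lemma 2** *Suppose that (1), C2 and C4 hold, $\psi_0$ is continuous, and $\alpha=1$. Then $T^k\boldsymbol\tau\to\boldsymbol\tau_0$ uniformly, for every $\boldsymbol\tau=(\boldsymbol\beta,\psi)$ with $\psi$ continuous.*

**Lemma 3** *Fix $\alpha\in(0,1]$. For every sufficiently large integer $J$, there are a number $M>2$, symmetric positive weights $w$ on $\{\pm M,\pm(M-1)\}$, and a point $(a_0,b_0)$ with a neighborhood $\mathcal O$, such that the following holds. Let $N$ be the Newton map with step length $\alpha$ for*

$$G(a,b)=\sum_xw(x)e^{a+bx}-a.$$

(a) *$N$ has an attracting cycle of minimal period $2J+2$, on which $\sum_xw(x)e^{a+bx}>1$.*

(b) *For every integer $k\ge0$, each orbit starting in $\mathcal O+(k\alpha,0)$ converges to this cycle. At all times it satisfies $M|b|\ge2$, and its increments satisfy $|\Delta a|+M|\Delta b|\ge\alpha/2$.*

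**Lemma 4** *Suppose that C1–C3 hold.*

(a) *If $f(y,\mathbf x,z)$ has $E(f\mid z)=0$ and $E(f^6\mid z)$ bounded, then $\max_{j,k}|\mathbb P_nB_jB_kf|/\mathbb P_nB_k=o_p(1)$. The same holds without the factor $B_j$.*

(b) *For every $L$ there is a $C$ such that, with probability tending to one, the following bounds hold on $\|\boldsymbol\vartheta\|\le L$. For all $\mathbf e=(\mathbf b,\boldsymbol\gamma)$,*

$$C^{-1}(|\mathbf b|^2+|\boldsymbol\gamma|^2/q)\le\mathbb P_n\mu_{\boldsymbol\vartheta}\eta_{\mathbf e}^2\le C(|\mathbf b|^2+|\boldsymbol\gamma|^2/q).\tag{8}$$

*Moreover, $H^{-1}$, $U$, the first three derivatives of $U$ and the first two derivatives of $T_n$ have norm at most $C$.*

(c) *For each fixed $\boldsymbol\tau$ with $\psi$ continuous, $\|T_n\iota\boldsymbol\tau-\iota T\boldsymbol\tau\|=o_p(1)$. Also $\|\boldsymbol\vartheta^{(0)}-\iota\boldsymbol\tau_{\rm s}\|=o_p(1)$.*

(d) *The estimate exists with probability tending to one, and $\|\hat{\boldsymbol\vartheta}-\iota\boldsymbol\tau_0\|=o_p(1)$. If $\alpha=1$, there is a $C_0\ge1$ such that, with probability tending to one,*

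$$\|T_n\boldsymbol\vartheta-\hat{\boldsymbol\vartheta}\|\le C_0\|\boldsymbol\vartheta-\hat{\boldsymbol\vartheta}\|^2\quad\text{whenever }\|\boldsymbol\vartheta-\hat{\boldsymbol\vartheta}\|\le1.$$

**Remark 6** Lemmas 2 and 3 describe the limiting dynamics, and Lemma 4 transfers them to a growing spline space. Lemma 2 starts from the tangent inequality behind the classical monotone Newton theorems (Ortega and Rheinboldt 1970). Lemma 3 tunes parameters so that a critical point becomes periodic. That device is familiar from Newton's method for polynomials (Curry et al. 1983). The maximum-norm bound in Lemma 4 is of the kind established for spline projections by Huang (2003).

### 5.2 Proof of Lemma 1

For the normal and Poisson laws, $\bar x=\infty$ and $K'$ is convex, so (6) is nondecreasing.

If $\bar x<\infty$, then (6) is a positive multiple of the difference quotient of $1/(\bar x-K')$ at $\beta_0$. It therefore suffices that $1/(\bar x-K')$ be convex. For a binomial law this function has the form $c+Ce^\beta$.

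For the uniform law on $[0,1]$, put $\phi(\beta)=\int_0^1(1-s)e^{\beta s}\,ds$. Then $e^{K(\beta)}=1+\beta\phi$, and hence $1/(1-K')=\beta+1/\phi$. This is convex if $\phi\phi''\le2(\phi')^2$. The last inequality says that $E\xi^2\le2(E\xi)^2$ when $\xi$ has density proportional to $(1-s)e^{\beta s}$ on $[0,1]$. It holds for every nonnegative variable with a log-concave density, because such a variable has increasing failure rate (Barlow and Proschan 1975). Other intervals follow by an affine change of $x$.

Finally, let $x$ take values $\xi_1<\xi_2<\xi_3$, where the middle value may have probability zero. Let $w_i$ be proportional to $\Pr(x=\xi_i)e^{\beta_0\xi_i}$, and put $m_0=K'(\beta_0)\in(\xi_1,\xi_3)$. With $t=\beta-\beta_0$, the function (6) equals $\phi(t)/\{t\chi(t)\}$, where now

$$\phi(t)=\sum_iw_i(\xi_i-m_0)e^{t(\xi_i-\xi_2)},\qquad\chi(t)=\sum_iw_i(\xi_3-\xi_i)e^{t(\xi_i-\xi_2)}.$$

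The function $\chi$ is positive and nonincreasing. Also $\phi(0)=0$, $\phi'>0$ and $\phi'''>0$, because $\xi_i-m_0$ and $\xi_i-\xi_2$ have the same sign for $i=1,3$.

Replacing $(x,\beta_0)$ by $(-x,-\beta_0)$ reverses the sign of $\phi''(0)$, so we may assume that $\phi''(0)\ge0$. Then $\phi$ is convex on $[0,\infty)$. Hence $\phi(t)/t$ is positive and nondecreasing, and so is (6). □

### 5.3 Proof of Lemma 2

Mark quantities after one step by a superscript $+$. Since $e^t\ge1+t$, we have $\mu^+\ge\mu(1+\mathbf x^{\mathsf T}\boldsymbol\delta+h)$. By (3), it follows that

$$E\{\mu^+\phi(\mathbf x)\}\ge E\{y\phi(\mathbf x)\}$$

for every affine $\phi$ that is nonnegative on the support of $\mathbf x$.

Under C4, $K(\boldsymbol\beta)=\sum_jK_j(\beta_j)$. Take $\phi=1$, and $\phi=\bar x_j-x_j$ when $\bar x_j$ is finite. Every iterate other than the starting value then satisfies

$$\bar S\ge1,\qquad\bar S\{\bar x_j-K_j'(\beta_j)\}\ge\bar x_j-K_j'(\beta_{0j}).\tag{9}$$

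Fix $j$ and suppress it. After changing the sign of $x$ if necessary, (6) is nondecreasing. For $\bar x<\infty$, its logarithmic derivative gives

$$\frac{K''(\beta)}{K'(\beta)-K'(\beta_0)}\cdot\frac{\bar x-K'(\beta_0)}{\bar x-K'(\beta)}\ge\frac1{\beta-\beta_0},\qquad\beta>\beta_0.$$

For $\bar x=\infty$, the same inequality holds without the second factor. In both cases, (4) and (9) yield

$$0<-\delta=\frac{K'(\beta)-K'(\beta_0)}{\bar SK''(\beta)}\le\beta-\beta_0\qquad\text{when }\beta>\beta_0.$$

Thus, after the first step, a coordinate in $[\beta_0,\infty)$ stays there and is nonincreasing. A coordinate below $\beta_0$ increases, by (4). Each coordinate is therefore eventually monotone and bounded. Hence the iterates of $\boldsymbol\beta$ converge, and $\boldsymbol\delta\to0$.

Next, $\log S=\psi-\psi_0+K(\boldsymbol\beta)-K(\boldsymbol\beta_0)$. By (4),

$$\log S^+=F(\log S)+r,\qquad F(s)=s-1+e^{-s},$$

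where $r=K(\boldsymbol\beta+\boldsymbol\delta)-K(\boldsymbol\beta)-\nabla K(\boldsymbol\beta)^{\mathsf T}\boldsymbol\delta$. The values $r_k$ along the orbit are nonnegative and tend to zero.

The function $F$ is nonnegative, so $\log S\ge0$ after the first step. It is increasing on $[0,\infty)$, so $s_k=\sup_z\log S^{(k)}(z)$ satisfies $s_{k+1}=F(s_k)+r_k$ for $k\ge1$. Given $s>0$, eventually $r_k\le(1-e^{-s})/2$. From then on, $s_k$ falls by a fixed amount at each step until it is at most $s$, and it remains at most $s$. Hence $S\to1$ uniformly.

In particular $\bar S\to1$. Since $\boldsymbol\delta\to0$, (4) forces the limit of $\boldsymbol\beta$ to be $\boldsymbol\beta_0$. The formula for $\log S$ now gives $\psi\to\psi_0$ uniformly. □

### 5.4 Proof of Lemma 3

In this proof $M$ is large, and all constants depend only on $\alpha$. For $\lambda\in[1/2,2]$, set

$$b_*=\frac{\log(8M^4/\lambda)}{2M-2},\qquad\kappa=\log M+b_*,$$

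$$w(\pm(M-1))=M,\qquad w(\pm M)=(M-1)e^{-\kappa}.$$

We use the coordinates

$$u=a+bM-\kappa,\qquad v=a+b(M-1),\qquad\text{so that }b=u-v+\kappa.$$

Put $\nu(x)=w(x)e^{a+bx}/M$. Then $\nu(M)=(1-M^{-1})e^u$ and $\nu(M-1)=e^v$.

The map $N$ adds $\alpha\{g(x)-1\}$ to $a+bx$, where $g$ is the affine function determined by

$$\sum_x\nu(x)g(x)\phi(x)=\phi(0)/M\quad\text{for all affine }\phi.\tag{10}$$

It commutes with the reflection $R(a,b)=(a,-b)$.

*Step 1: Motion while one pair dominates.* Define $F(u,v)=(F_1(u),F_2(v))$ by

$$F_1(u)=u-\alpha(1+e^{-u}),\qquad F_2(v)=v-\alpha(1-e^{-v}).$$

Let $\Omega=\{b\ge1,\ u\ge-\log M,\ v\ge-1/2\}$. On $\Omega$, each ratio $\nu(x)/\nu(x')$ with $x<0<x'$ is at most $CMe^{-2M}$. Its logarithm is affine in $(u,v)$, with slopes $O(M)$.

In (10), take the two affine functions that equal one at one of the points $M,M-1$ and zero at the other. Their values at zero are $-(M-1)$ and $M$, and they are $O(M)$ at the negative design points. Dividing the two equations by $\nu(M)$ and $\nu(M-1)$ gives

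$$(I+W)\begin{pmatrix}g(M)\\g(M-1)\end{pmatrix}=\begin{pmatrix}-e^{-u}\\e^{-v}\end{pmatrix},\qquad\|W\|+\|DW\|\le CM^4e^{-2M}.$$

Consequently, on $\Omega$,

$$\|N-F\|+\|DN-DF\|\le e^{-M},\qquad\max\{|g(M)|,|g(M-1)|\}\le2e^{-\min(u,v)}.\tag{11}$$

*Step 2: The jump.* Let $u_*=-\log M$ and $\xi_*=(u_*,0)$. The slope at $\xi_*$ is $b_*$, and

$$\nu(M)=M^{-1}-M^{-2},\quad\nu(M-1)=1,\quad\nu(1-M)=\frac{\lambda}{8M^4},\quad\nu(-M)=O(M^{-5}).$$

Put $r(x)=M-1-x$ and $m_k=\sum_x\nu(x)r(x)^k$. At $\xi_*$,

$$m_0=1+O(M^{-1}),\qquad(m_1,m_2,m_3)=M^{-1}(-1,\,1,\,\lambda-1)+O(M^{-2}).$$

Write $g=g_0+g_1r$. Then (10) becomes

$$m_0g_0+m_1g_1=M^{-1},\qquad m_1g_0+m_2g_1=1-M^{-1}.$$

The determinant is $M^{-1}+O(M^{-2})$. Hence $g_0=O(1)$ and $g_1=M+O(1)$.

Let a dot denote differentiation in $u$ along $v=0$, with the weights fixed. Then $\dot b=1$ and $\dot m_k=-m_{k+1}$. At $\xi_*$, therefore,

$$m_0\dot g_0+m_1\dot g_1=1-M^{-1},\qquad m_1\dot g_0+m_2\dot g_1=m_2g_0+m_3g_1=\lambda-1+O(M^{-1}).$$

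It follows that $\dot g_0=O(1)$ and $\dot g_1=(\lambda-1)M+O(1)$.

The first coordinate of $RN(u,0)$ is

$$\Lambda(u)=u-2Mb+\alpha\{g_0+(2M-1)g_1-1\}.$$

Uniformly in $\lambda$, we obtain

$$\Lambda(u_*)=2\alpha M^2+O(M),\qquad\Lambda'(u_*)=2\alpha(\lambda-1)M^2+O(M).\tag{12}$$

Define $\xi_0=RN\xi_*$, and let $(a_0,b_0)$ be its original coordinates. Then $b_0=\alpha g_1-b_*=\alpha M+O(1)$.

*Step 3: Choice of the parameters.* The map $F_1$ is an increasing bijection of $\mathbb R$. Put $u_j=F_1^{\,j-J}(u_*)$ for $0\le j\le J$. Since $F_1(0)>u_*$, we have $u_{J-1}<0$, and so

$$\alpha e^{-u_{J-1}}=u_{J-1}-\alpha+\log M\le\log M.$$

Also $u_j\ge u_{j+1}+\alpha$. Summing a geometric series gives

$$\sum_{j<J}e^{-u_j}\le C\log M,\qquad u_0=\alpha J+O(\log M).\tag{13}$$

Consider the two equations

$$\Lambda'(u_*)=0,\qquad\Lambda(u_*)-u_0=0\tag{14}$$

on the rectangle $1/2\le\lambda\le2$, $\sqrt J/2\le M\le\sqrt J$. Their left sides are continuous in $(\lambda,M)$. For large $J$, (12) and (13) show that the first has opposite signs on the two $\lambda$-faces, and the second has opposite signs on the two $M$-faces. The Poincaré–Miranda theorem (Kulpa 1997) states that two such functions have a common zero. Fix one.

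We now have $\xi_j:=F^j\xi_0=(u_j,v_j)$, with $u_J=u_*$ and

$$v_0=u_0+\kappa-b_0=\alpha J-\alpha M+O(\log M).$$

The map $F_2$ fixes zero and has $0\le F_2'\le1$ on $[0,\infty)$. Thus $v_j\ge0$.

Let $j_1$ be the first index with $v_j\le1$. Before that time, $v_j$ falls by at least $\alpha/2$ per step, so $\sum_{j<j_1}e^{-v_j}\le C$. Summing the recursion gives $\alpha j_1\le v_0+C$, and hence $J-1-j_1\ge M/2$. On $[0,1]$ we have $F_2'\le1-\alpha/e$. Therefore

$$v_{J-1}\le e^{-cM},\qquad\|\xi_J-\xi_*\|\le e^{-cM},\qquad\prod_{j<J}F_2'(v_j)\le e^{-cM}.\tag{15}$$

The slopes $u_j-v_j+\kappa$ decrease with $j$. At $j=J-1$, the slope is at least $\log M-\log\log M-C\ge2$. Hence the ball of radius $1/2$ about $\xi_j$ lies in $\Omega$ for every $j<J$.

*Step 4: Contraction of the return map.* On the ball about $\xi_j$, we have $\|DF\|\le1+2\alpha e^{-u_j}$ and $\|D^2F\|\le CM$. By (13), the product of the first bounds over $j<J$ is at most $M^C$. Also $J\le4M^2$.

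Put $\rho=e^{-\sqrt M}$. Suppose that $\|\zeta-\xi_0\|\le t$, where $e^{-M}\le t\le\rho^{1/2}$. Induction with (11), followed by telescoping the product of the derivatives, gives

$$\max_{j\le J}\|N^j\zeta-\xi_j\|\le M^Ct,\qquad\|DN^J(\zeta)-DF^J(\xi_0)\|\le M^Ct.\tag{16}$$

The induction stays inside the balls because $M^C\rho^{1/2}\to0$.

Within distance $\rho$ of $\xi_*$, the masses $\nu(x)$ change by factors $1+o(1)$. There $m_0m_2-m_1^2\ge\nu(M)\nu(M-1)\ge1/(2M)$, and each differentiation of a mass introduces a factor $O(M)$. The first two derivatives of $RN$ are therefore bounded by $M^C$ on this set.

Let $\Phi=N^JRN$. For $\|\xi-\xi_*\|\le\rho$, (16) gives

$$D\Phi(\xi)=\operatorname{diag}\Big(\prod_{j<J}F_1'(u_j),\ \prod_{j<J}F_2'(v_j)\Big)D(RN)(\xi_*)+O(M^C\rho).$$

The upper left entry of $D(RN)(\xi_*)$ is $\Lambda'(u_*)=0$. Together with (15), this yields

$$D\Phi(\xi)=\begin{pmatrix}0&\omega\\0&0\end{pmatrix}+O(M^C\rho),\qquad|\omega|\le M^{C_1},$$

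for some constant $C_1>0$.

Use the norm $\|(u,v)\|_*=\max\{|u|,4M^{C_1}|v|\}$. Let $\mathcal B$ be the closed ball of radius $\rho$ about $\xi_*$ in this norm. For large $M$, we have $\|D\Phi\|_*\le1/2$ on $\mathcal B$. By (15) and (16),

$$\|\Phi\xi_*-\xi_*\|_*\le M^Ce^{-cM}\le\rho/2.$$

Thus $\Phi$ is a contraction of $\mathcal B$ into itself.

Since $\Phi^2=N^{2J+2}$, the fixed point of $\Phi$ lies on an attracting cycle of $N$. The cycle has $J+1$ consecutive positive slopes followed by $J+1$ negative slopes, so its minimal period is $2J+2$. At each of its points, or at the reflection of that point, $v\ge-1/2$. Hence $\sum_xw(x)e^{a+bx}\ge Me^{-1/2}>1$. This proves (a).

*Step 5: Entry from above.* Let $\mathcal O=\{\zeta:\|\zeta-\xi_0\|<e^{-M}\}$. Adding $k\alpha$ to $a$ adds $k\alpha(1,1)$ to $(u,v)$ and leaves $b$ unchanged.

Start an orbit in this translate of $\mathcal O$. By the second bound in (11) and induction, its $i$th iterate for $i\le k$ lies within

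$$e^{-M}+4\alpha\sum_{j\ge1}e^{-v_0-j\alpha}\le2e^{-M}$$

of $\xi_0+(k-i)\alpha(1,1)$. Here we used $u_0>v_0\ge cM^2$. By (15) and (16), the orbit enters $\mathcal B$ after $k+J$ steps, and so converges to the cycle.

Up to reflection, every point of the orbit lies in $\Omega$ or in $\mathcal B$. In $\Omega$, the slope is at least one, and the next step lowers $u$ by at least $\alpha/2$. In $\mathcal B$, the slope is at least $b_*-2\rho\ge2/M$, and the next step changes it by $\alpha M+O(1)$ in absolute value. This proves (b). □

### 5.5 Proof of Lemma 4

By Chernoff's inequality on a grid, with probability tending to one every interval $I\subset[0,1]$ of length at least $n^{-2/3}$ contains between $cn|I|$ and $Cn|I|$ of the $z_i$. We work on this event. All knot spacings are then of exact order $1/q$.

By Markov's inequality for polynomials, a polynomial of degree below $l$ on a knot interval is at least half its maximum in absolute value on a subinterval of proportional length. Combining this with the stability of the B-spline basis (de Boor 2001), we get

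$$\mathbb P_ns_{\boldsymbol\gamma}^2\asymp\int_0^1s_{\boldsymbol\gamma}^2\asymp|\boldsymbol\gamma|^2/q,\qquad\mathbb P_nB_k\asymp1/q.\tag{17}$$

(a) Condition on the $z_i$, which fixes the knots. Each ratio is a sum of $O(n/q)$ independent centered terms with coefficients $O(q/n)$. By Rosenthal's inequality, its sixth moment is $O\{(q/n)^3\}=O(n^{-3/2})$. There are $O(n)$ triples $(m,j,k)$ with $B_jB_k\not\equiv0$, so a union bound proves the first claim. Summing over the at most $2l-1$ relevant values of $j$ proves the second.

(b) On $\|\boldsymbol\vartheta\|\le L$, the mean $\mu_{\boldsymbol\vartheta}$ lies between the two functions $\omega(\mathbf x)=\exp\{\pm L(1+\sum_j|x_j|)\}$. For either one, put $\mathbf c=E(\omega\mathbf x)/E\omega$ and write

$$\eta_{\mathbf e}=(\mathbf x-\mathbf c)^{\mathsf T}\mathbf b+s_{\tilde{\boldsymbol\gamma}},\qquad\tilde\gamma_k=\gamma_k+\mathbf c^{\mathsf T}\mathbf b.$$

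Apply (a) to $\omega-E\omega$ and to $\omega(\mathbf x-\mathbf c)$. With the law of large numbers, this gives

$$\mathbb P_n\omega\eta_{\mathbf e}^2=E[\omega\{(\mathbf x-\mathbf c)^{\mathsf T}\mathbf b\}^2]+(E\omega)\mathbb P_ns_{\tilde{\boldsymbol\gamma}}^2+o_p(1)(|\mathbf b|^2+|\tilde{\boldsymbol\gamma}|^2/q),$$

uniformly in $\mathbf e$. Now C2 and (17) imply (8).

The $j$th derivative of $U$ is $-\mathcal A(\mu_{\boldsymbol\vartheta}\eta_{\mathbf e_1}\cdots\eta_{\mathbf e_j})$. For $\|\mathbf e_i\|\le1$, its integrand is bounded by a fixed function of $\mathbf x$ with all moments finite. Part (a) and the law of large numbers bound these derivatives, and also $U$ itself.

It remains to bound $H^{-1}$. Let $\Gamma=(\mathbb P_n\mu_{\boldsymbol\vartheta}B_jB_k)_{j,k}$. By (8), $q\Gamma$ is a band matrix with eigenvalues in $[c,C]$. The entries of the inverse of such a matrix decay geometrically away from the diagonal, with constants depending only on $c$, $C$ and the bandwidth (Demko 1977). Hence $\|\Gamma^{-1}\|\le Cq$.

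Let $V$ have columns $\mathbb P_n\mu_{\boldsymbol\vartheta}\mathbf xB_k$, which are $O(1/q)$. Let $A=\mathbb P_n\mu_{\boldsymbol\vartheta}\mathbf x\mathbf x^{\mathsf T}$. If $\|H\mathbf e\|\le1$, then

$$A\mathbf b+V\boldsymbol\gamma=\mathbf r_0,\qquad V^{\mathsf T}\mathbf b+\Gamma\boldsymbol\gamma=\mathbf r_1,\qquad\|\mathbf r_0\|\le1,\quad\|\mathbf r_1\|\le C/q.$$

By (8), the Schur complement $A-V\Gamma^{-1}V^{\mathsf T}$ has eigenvalues at least $c$. Since $\mathbf r_0-V\Gamma^{-1}\mathbf r_1$ is bounded, so is $\mathbf b$. The second equation then bounds $\|\boldsymbol\gamma\|$. Thus $\|H^{-1}\|\le C$. The bounds for $T_n$ follow by differentiating $H^{-1}U$.

(c) With $f$ as in (3), uniform approximation of $\psi$ and $h$ gives

$$U(\iota\boldsymbol\tau)-H(\iota\boldsymbol\tau)\iota(\boldsymbol\delta,h)=\mathcal Af+o_p(1)=o_p(1).$$

The last equality uses (a) and the law of large numbers. Multiplying by $H^{-1}$ proves the first claim.

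The starting value solves $H(\mathbf 0)\boldsymbol\vartheta^{(0)}=\mathcal A\log(1+y)$. The second claim follows in the same way, with $f=\log(1+y)-\mathbf x^{\mathsf T}\boldsymbol\beta_{\rm s}-\psi_{\rm s}(z)$.

(d) The estimate does not depend on $\alpha$, so take $\alpha=1$. The proof of (c) gives $\|U(\iota\boldsymbol\tau_0)\|=o_p(1)$. By (7) and (b), $\|DT_n\|\le C\|U\|$ on bounded sets.

Hence, with probability tending to one, $T_n$ has Lipschitz constant $1/2$ on a ball of small fixed radius about $\iota\boldsymbol\tau_0$. It moves the center by $o_p(1)$. It therefore has a fixed point at distance $o_p(1)$ from the center. This point solves $U=0$ and is the unique maximizer, by strict concavity. Finally, $DT_n(\hat{\boldsymbol\vartheta})=0$, so the quadratic bound follows from (b) and Taylor's theorem. □

### 5.6 Proof of convergence

By Lemma 2, there is a $k_0$ such that $T^{k_0}\boldsymbol\tau_{\rm s}$ is within uniform distance $1/(4C_0)$ of $\boldsymbol\tau_0$. Induction with Lemma 4(b) and (c) gives

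$$\|\boldsymbol\vartheta^{(k_0)}-\iota T^{k_0}\boldsymbol\tau_{\rm s}\|=o_p(1).$$

Put $e_k=C_0\|\boldsymbol\vartheta^{(k_0+k)}-\hat{\boldsymbol\vartheta}\|$. By Lemma 4(d), with probability tending to one $e_0\le1/2$ and $e_{k+1}\le e_k^2$ for all $k$. This proves Theorem 1. □

### 5.7 Proof of cycling

*The reference model.* Apply Lemma 3 with $P=2J+2$. On $\{\pm1,\pm(1-M^{-1})\}$, define

$$\pi(x)=w(Mx)e^{b_0Mx}/Z,$$

where $Z$ is the normalizing constant. For an integer $k_1$ to be chosen, put

$$\beta^\circ=-Mb_0,\qquad\psi^\circ=-a_0-k_1\alpha-\log\sum w.$$

In the Poisson model with these parameters, $Ey=e^{-a_0-k_1\alpha}/Z$. The symmetry of $w$ gives $E(xy)=0$.

For constant $\psi$, introduce the coordinates

$$(a,b)=(a_0+k_1\alpha+\psi,\ b_0+\beta/M).\tag{18}$$

Then $E\{e^{\psi+\beta x}-y(\psi+\beta x)\}$ equals $(Ey)G(a,b)$ plus a constant. By (4), $T$ preserves pairs with constant $\psi$. On these pairs it coincides with $N$ in the coordinates (18). Moreover,

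$$S=\sum_tw(t)e^{a+bt},\qquad\beta-\beta^\circ=Mb.$$

The law $\pi$ does not depend on $k_1$, and $0\le\log(1+y)\le y$. Thus (5) shows that $\boldsymbol\tau_{\rm s}$ is a constant pair that tends to zero as $k_1\to\infty$. Fix $k_1$ so large that its image under (18) lies in $\mathcal O+(k_1\alpha,0)$.

By Lemma 3, the orbit $T^k\boldsymbol\tau_{\rm s}$ converges to an attracting cycle $\boldsymbol\tau_1,\dots,\boldsymbol\tau_P$. The values $S_1,\dots,S_P$ of $S$ on this cycle exceed one. Along the whole orbit,

$$|\beta-\beta^\circ|\ge2,\qquad\max\{|\Delta\beta|,|\Delta\psi|\}\ge\alpha/4.\tag{19}$$

*Comparison with the sample iteration.* Let the data come from any model allowed in Theorem 2. For small $\varepsilon$, conditions C2 and C3 hold. Lemma 4(d) then gives existence and consistency of the estimate. The constants in Lemma 4(b) can be chosen independently of the model, because $x$ and $E(y\mid z)$ are uniformly bounded and $\operatorname{Var}(x)$ is bounded below.

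The symbols $T$ and $\boldsymbol\tau_{\rm s}$ continue to refer to the reference model. Write $X\approx Y$ if $\|X-Y\|\le C\varepsilon+o_p(1)$, with $C$ independent of $\varepsilon$.

The mean of a fixed smooth function of $x$ differs from its reference value by $O(\varepsilon)$. The same is true, uniformly in $z$, of the conditional means of $y$, $xy$, $\log(1+y)$ and $x\log(1+y)$. The proof of Lemma 4(c) therefore gives

$$\boldsymbol\vartheta^{(0)}\approx\iota\boldsymbol\tau_{\rm s},\qquad T_n\iota\boldsymbol\tau\approx\iota T\boldsymbol\tau\tag{20}$$

for each fixed constant pair $\boldsymbol\tau$.

*Stability in the spline directions.* The cycle attracts within the plane of constant pairs. We must also control the other $q-1$ directions. Decompose a vector with $\|\mathbf e\|\le1$ as

$$\mathbf e=\iota\bar{\mathbf e}+\mathbf e^\perp,$$

where $\bar{\mathbf e}$ is a constant pair and $\mathbf e^\perp=(0,\boldsymbol\gamma)$ has $\mathbb P_ns_{\boldsymbol\gamma}=0$. Both projections have norm at most two. We claim that, uniformly in $\mathbf e$,

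$$DT_n(\iota\boldsymbol\tau_j)\mathbf e\approx\iota\,DT(\boldsymbol\tau_j)\bar{\mathbf e}+(1-\alpha/S_j)\mathbf e^\perp.\tag{21}$$

Let $\mu(x)$ be the fitted mean at $\boldsymbol\tau_j$. Let $t(x)=x\delta+h$ be the reference scoring direction there. By (20), we may replace $\eta_{\boldsymbol\Delta}$ by $t$ in (7). In the next two paragraphs, $E_\pi$ denotes expectation under $\pi$.

For the first component, let $\phi$ be the affine function of $x$ defined by $\bar{\mathbf e}$. Let $\tilde\phi$ be the projection of $t\phi$ onto affine functions, under $\pi$ with weight $\mu$. Then $f=\mu(t\phi-\tilde\phi)$ satisfies $E_\pi f=E_\pi(xf)=0$, so $\mathcal Af\approx0$. Hence (7) maps $\phi$ approximately to $(1-\alpha)\phi-\alpha\tilde\phi$. By the population form of (7), this is its image under $DT(\boldsymbol\tau_j)$.

For the second component, (3) gives $\bar t:=E_\pi(\mu t)/E_\pi\mu=S_j^{-1}-1$. Put $f=\mu(t-\bar t)$, so that $Ef=O(\varepsilon)$. By Lemma 4(a), the spline entries of $\mathcal A(fs_{\boldsymbol\gamma})$ are uniformly $O(\varepsilon)+o_p(1)$. Because $\mathbb P_ns_{\boldsymbol\gamma}=0$, its first entry is

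$$\mathbb P_n(xfs_{\boldsymbol\gamma})=\sum_k\gamma_k\,\mathbb P_n[B_k\{xf-E(xf)\}]=o_p(1).$$

Thus $\mathcal A(\mu ts_{\boldsymbol\gamma})\approx\bar tH\mathbf e^\perp$. By (7), the multiplier of $\mathbf e^\perp$ is $1-\alpha-\alpha\bar t=1-\alpha/S_j$. This proves (21).

*Conclusion.* The linear maps on the right of (21) preserve the decomposition. Over one period, the first block is a fixed $2\times2$ matrix with spectral radius below one. The second is multiplication by $\prod_j(1-\alpha/S_j)\in(0,1)$. Choose a multiple $L$ of $P$, independent of $n$, such that the product over $L$ steps has norm at most $1/8$.

By (20), (21) and Lemma 4(b), there is a fixed $\rho_1>0$ with the following property. For small $\varepsilon$, with probability tending to one, $\|DT_n^L\|\le1/2$ on the ball of radius $\rho_1$ about $\iota\boldsymbol\tau_1$. Also $T_n^L\iota\boldsymbol\tau_1\approx\iota\boldsymbol\tau_1$.

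Fix $\rho_2\in(0,\rho_1]$. Choose a time $k_2$ at which the reference orbit is within $\rho_2/2$ of $\boldsymbol\tau_1$. By (20), $\boldsymbol\vartheta^{(k)}\approx\iota T^k\boldsymbol\tau_{\rm s}$ for $k\le k_2$. For $\varepsilon$ small enough, with probability tending to one, the ball of radius $\rho_2$ contains $\boldsymbol\vartheta^{(k_2)}$ and is mapped into itself by $T_n^L$. The iterates therefore converge to the orbit of its unique fixed point $\boldsymbol\vartheta_*$, and $\boldsymbol\vartheta_*\approx\iota\boldsymbol\tau_1$.

The point $T_n^P\boldsymbol\vartheta_*$ is also fixed by $T_n^L$ and lies in the ball, so it equals $\boldsymbol\vartheta_*$. The $P$ points of this orbit are distinct, being close to $\iota\boldsymbol\tau_1,\dots,\iota\boldsymbol\tau_P$. This proves statement 1.

After time $k_2$, the iterates stay within $C\rho_2$ of the corresponding points of the reference cycle. Taking first $\rho_2$ and then $\varepsilon$ small, we obtain statement 2 from (19). All iterates lie in a ball of fixed radius, so (8) gives statement 3. This proves Theorem 2. □

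### 5.8 Proof of the finite-sample results

(a) Scoring depends on the responses only through $\mathbb P_ny$ and $\mathbb P_n\mathbf xy$. By the likelihood equations, these are unchanged when the responses are replaced by the fitted means at the estimate. The iteration is therefore the map $T$ on constant functions, for the empirical law of $\mathbf x$ and with $\boldsymbol\tau_0$ equal to the estimate. Lemmas 1 and 2 give convergence from every start.

(b) Draw a sample from the reference model of Sect. 5.7 and discard $z$. The sample criterion depends smoothly on the four covariate frequencies, on $\mathbb P_ny$ and on $\mathbb P_nxy$. These converge almost surely to their population values. By the implicit function theorem, both the nondegenerate maximizer and the attracting cycle of period $P$ persist under small changes of these quantities. Almost surely, every sufficiently large sample is a data set of the required kind. This proves Theorem 3. □
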